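# Near-Linear Communication Complexity of Network Resource Allocation with a Public Route List

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many bits a supplier must broadcast to allocate the capacity of $m$ links by pricing. Each user sends a scalar rate along one of $n$ publicly listed routes and has a private, nondecreasing, strongly concave utility. The supplier measures the total link loads exactly and observes nothing else. For one link, bisection is known to be optimal. For $m$ links, cutting-plane methods use about $m^2$ bits per digit of accuracy. We give a randomized scheme that, for every route list, reaches relative accuracy $1/\Lambda$ with $\mathcal O(m\log^2(2n)\log(2m\Lambda))$ bits in expectation, at one bit per iteration. The bound involves no condition number, and the number of users enters only through $\Lambda$. When there are at least $m$ users, every scheme needs $m\log_2(\Lambda/6)$ bits. Our scheme posts link prices, one of which may be negative during probing. If prices may depend on the route, they can all be nonnegative and a factor $\log(2n)$ is saved. For routing along unique shortest paths in an undirected network, we also give a deterministic scheme with nonnegative link prices that uses $\mathcal O(m\log^2(2m\Lambda))$ bits. Local computation is not counted, and the iterates need not be primal feasible.**

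## I. INTRODUCTION

Prices are the standard way to share a network among users with private utilities [2], [3]. Each link carries a price, each user responds to the sum of the prices on its route, and the prices are corrected from the resulting loads. The loads can be measured, but the corrections must be transmitted. When bandwidth is scarce, the cost of the method is the number of transmitted bits.

Magnússon, Enyioha, Li, Fischione, and Tarokh [1] formalized this cost for a single resource. They showed that bisection on the price is optimal, so that each bit halves the error, and they left more general allocation problems open. The central such problem is network utility maximization with $m$ links. Writing down $m$ prices takes order $m$ bits per digit of accuracy. The question is whether the prices can also be *found* at about that cost.

Existing methods do not achieve this. The fixed-alphabet gradient methods of [5] have guarantees polynomial in the inverse accuracy, and they apply to dual functions that are smooth but not strongly convex [4]. The linear rates in [6], [7] need strong convexity and depend on a condition number. Cutting-plane methods avoid both restrictions. However, they make order $m$ cuts per digit, and each cut is a vector with $m$ entries, so their cost is quadratic in $m$ [8], [9]. For general convex functions accessed by binary queries, a quadratic bound is conjectured to be optimal [9].

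Structure has been exploited in other communication models. For linear programs, one violated constraint is a valid cut and may have a short description [10], [11]. For a sum of utilities, one term does not give a valid cut. The methods for decomposable sums in [12], [13] have a cost at least linear in the number of terms. For sparse linear programs with two-sided bounds, the two-party protocol in [14] has exponent $3/2$ in the dimension. Coordination complexity [15] also counts broadcast bits, but there the coordinator knows all the utilities.

### A. Contributions of This Work

We show that the bisection rate extends to networks, up to logarithmic factors. Assume that the routes belong to a public list of size $n$ and that the loads are measured exactly. Then $\mathcal O(m\log^2(2n)\log(2m\Lambda))$ expected bits give relative accuracy $1/\Lambda$ (Theorem 1). The scheme uses private randomness at the supplier, and its output is always correct. For polynomially many routes, it needs about as many one-bit iterations as the center-of-gravity method needs full gradients. To our knowledge, this is the first bound in this model that is nearly linear in $m$, logarithmic in the accuracy, and free of condition numbers.

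The idea is to replace a cut by a random function of *one route price*, which can be named with $\mathcal O(\log(2n))$ bits. All parties hold a log-concave density on the price vectors. At its mean, either the demands are insensitive to small price changes, or they are not. In the first case, the gradient gives a useful one-route tilt of the density. In the second, a route sampled according to its sensitivity gives a useful one-route penalty. These updates are correct only on average, but that suffices to move the density toward the optimum.

With link prices, this scheme needs a negative price on one link during some probes. Theorem 2 gives a deterministic scheme with nonnegative link prices. Its cost is nearly linear in $m$ for a class of route lists that includes unique shortest paths in undirected networks, and it is quadratic in $\log\Lambda$.

Several ingredients are classical. Updating a density instead of a set comes from probabilistic bisection [16] and continuous exponential weights [17]. Sampling one term of a linear combination is Maurey's method [18]. Theorem 2 combines the identifiability idea of network tomography [19] with scaling and iterative refinement [20], [21]. The lower bound is the covering argument of [1] in $m$ dimensions.

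### B. Notation and Definitions

We write $\|\cdot\|$ for the 2-norm, $(y)_+=\max\{y,0\}$, and $\log=\log_2$. The all-ones vector is $\mathbf 1$, and inequalities between vectors are entrywise. A vector in $\{0,1\}^m$ is identified with its support. Constants in $\mathcal O(\cdot)$ are absolute.

## II. PROBLEM FORMULATION AND RELATED BACKGROUND

### A. Resource Allocation and Dual Decomposition

A *route list* is a set $\mathcal A\subseteq\{0,1\}^m\setminus\{0\}$, and $n=|\mathcal A|$. We assume that $\mathcal A$ contains the $m$ unit vectors; they can always be added. User $i\in\{1,\dots,N\}$ sends rate $x_i$ on route $a_i\in\mathcal A$. With link capacities $c\in\mathbb R^m$, the problem is

$$
\text{maximize }\sum_{i=1}^N U_i(x_i)\quad\text{subject to}\quad \sum_{i=1}^N a_ix_i\le c,\quad x_i\in[x_i^-,x_i^+]. \tag{1}
$$

**Definition 1.** *The class $\mathcal R_{\mathcal A,\mu,N,P}$ consists of the Problems (1) in which each $U_i$ is differentiable and $\mu$-strongly concave with $0\le U_i'\le P$ on $[x_i^-,x_i^+]$, and $\sum_i a_ix_i^-\le c\le\sum_i a_ix_i^+$.*

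For $m=1$ this is the class of [1] with nondecreasing utilities. We denote the optimal solution by $x^\star$. At a route price $\pi\in\mathbb R$, user $i$ consumes

$$
x_i(\pi)=\operatorname*{argmax}_{x\in[x_i^-,x_i^+]}\;U_i(x)-\pi x .
$$

This function is nonincreasing and $1/\mu$-Lipschitz. It equals $x_i^+$ for $\pi\le0$ and $x_i^-$ for $\pi\ge P$. In particular, $x_i^+-x_i^-\le P/\mu$.

Let $X_a(\pi)=\sum_{i:a_i=a}x_i(\pi)$ be the demand on route $a$, and let $x(p)=(x_i(a_i\cdot p))_i$. The dual function and its gradient are

$$
D(p)=c\cdot p+\sum_i\max_{x\in[x_i^-,x_i^+]}\big(U_i(x)-(a_i\cdot p)x\big),\qquad
\nabla D(p)=c-\sum_{a\in\mathcal A}a\,X_a(a\cdot p).
$$

Both are defined for all $p\in\mathbb R^m$. Put $\Omega=[0,P]^m$ and $L=mN/\mu$. Let $p^\star$ minimize $D$ on $\Omega$, and put $D^\star=D(p^\star)$. Lemma 7 in Appendix A shows that

$$
\nabla D\text{ is }L\text{-Lipschitz},\qquad \|\nabla D\|_\infty\le NP/\mu, \tag{2}
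$$

$$
\|x(p)-x^\star\|^2\le \frac2\mu\,\big(D(p)-D^\star\big)\quad\text{for }p\in\Omega. \tag{3}
$$

For a base point $z$, define the convex nonnegative functions

$$
B_a(t)=\int_0^t\big(X_a(a\cdot z)-X_a(a\cdot z+y)\big)\,dy,\qquad B(d)=\sum_{a\in\mathcal A}B_a(a\cdot d).
$$

Integrating the gradient gives the identity

$$
D(z+d)=D(z)+\nabla D(z)\cdot d+B(d). \tag{4}
$$

### B. Communication Model and Algorithms

The parameters $\mathcal A,\mu,N,P$ and the target accuracy are public. The supplier does not know the utilities or which user is on which route. Each iteration has three operations.

- **Consumption:** A fixed decoder maps the bits broadcast so far to route prices $(\pi_a)_{a\in\mathcal A}$. User $i$ consumes $x_i(\pi_{a_i})$.
- **Feedback:** The supplier measures the vector $c-\sum_a aX_a(\pi_a)$.
- **One-way communication:** The supplier broadcasts one bit without error. The bit may depend on all past measurements and on private coins.

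Longer messages take several iterations. As in [1], every iteration is charged, including those made only for measurement. Unlike in [1], the decoder may be any function of the past bits.

A *link-price scheme* always has $\pi_a=a\cdot p$ for some $p\in\mathbb R^m$, so its measurement is $\nabla D(p)$. A *route-price scheme* may use any prices $\pi_a\ge0$. In both cases the decoder also decides when to stop, and it then outputs a final link price vector $\hat p\in\Omega$.

### C. Communication Complexity

**Definition 2.** *A scheme is $\epsilon$-correct if, on every problem in $\mathcal R_{\mathcal A,\mu,N,P}$, it stops almost surely and its output satisfies $\|x(\hat p)-x^\star\|\le\epsilon$. Its cost is the supremum over the class of the expected number of bits. The $\epsilon$-complexities $\mathcal E^{\rm link}(\epsilon)$ and $\mathcal E^{\rm route}(\epsilon)$ are the infimal costs of $\epsilon$-correct schemes of the two types.*

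Every allocation $x(p)$ is within $P\sqrt N/\mu$ of $x^\star$. We therefore measure accuracy by

$$
\Lambda=\frac{P\sqrt N}{\mu\epsilon}\ge1,\qquad\text{and we put}\qquad \delta=\frac{\mu\epsilon^2}{2}=\frac{LP^2}{2m\Lambda^2}.
$$

By (3), it suffices to find $\hat p\in\Omega$ with $D(\hat p)-D^\star\le\delta$.

## III. COMMUNICATION COMPLEXITY OF NETWORK RESOURCE ALLOCATION

We state the result in Section III-A and prove the lower bound in Section III-B. The scheme is described in Section III-C and analyzed in Section III-D.

### A. General Communication Complexity

**Theorem 1.** *There is an absolute constant $C$ such that, for every route list and every $\Lambda\ge1$,*

$$
\mathcal E^{\rm link}(\epsilon)\le C\,m\log^2(2n)\log(2m\Lambda), \tag{5a}
$$

$$
\mathcal E^{\rm route}(\epsilon)\le C\,m\log(2n)\log(2m\Lambda). \tag{5b}
$$

*The scheme for (5a) posts at most one negative link price in any iteration. If $N\ge m$, both complexities are at least $m\log(\Lambda/6)$.*

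*Proof:* Combine Lemmas 1 and 6. ∎

For $N\ge m$ and $\Lambda\ge\max\{m,36\}$, the bounds match within factors $\mathcal O(\log^2(2n))$ and $\mathcal O(\log(2n))$, respectively.

**Corollary 1.** *(a) If every route has at most $\ell$ links, then $\mathcal O(m\ell^2\log^2(2m)\log(2m\Lambda))$ expected bits suffice for a link-price scheme that knows nothing else about the topology.*

*(b) For every $b$, there is a link-price scheme that uses at most $b$ bits and, with probability at least $9/10$, has error at most*

$$
2m\,\frac{P\sqrt N}{\mu}\;2^{-b/(10Cm\log^2(2n))}.
$$

*Proof:* For (a), let $\mathcal A$ contain all nonempty sets of at most $\ell$ links, so that $n\le(m+1)^\ell$. For (b), choose $\Lambda$ so that the right side of (5a) is $b/10$, and apply Markov's inequality. If this gives $\Lambda<1$, the claim is trivial. ∎

### B. General Lower Bound

**Lemma 1.** *If $N\ge m$, every $\epsilon$-correct scheme has cost at least $m\log(\Lambda/6)$.*

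*Proof:* Put $\nu=\lfloor N/m\rfloor\ge N/(2m)$ users on each single-link route. Give them the utility $-\frac\mu2(x-P/\mu)^2$ on $[0,P/\mu]$, and fix the rates of the remaining users at zero. Draw $q$ uniformly from $\Omega$ and set $c=\nu(P\mathbf 1-q)/\mu$. Then $x^\star=x(q)$ and

$$
\|x(\hat p)-x^\star\|=\sqrt\nu\,\|\hat p-q\|/\mu .
$$

A correct output thus has $\|\hat p-q\|\le\sqrt{2m}\,P/\Lambda$. A ball of this radius has volume at most $(\sqrt{4\pi e}\,P/\Lambda)^m\le(6P/\Lambda)^m$.

The transmitted string determines $\hat p$. Hence each string has probability at most $(6/\Lambda)^m$, and its entropy is at least $m\log(\Lambda/6)$. The strings at which the decoder stops form a prefix-free set, so the expected length is at least the entropy. ∎

### C. A Scheme with One-Route Updates

The scheme runs in stages. All parties hold a positive log-concave density $\rho$ on $\Omega$, which is initially uniform. Let $z$ be its mean, and let $\sigma_a>0$ be the standard deviation of $a\cdot p$ under $\rho$. For $a\in\mathcal A$ and $s\in\{-1,1\}$, define

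$$
\xi_{a,s}(p)=\frac{s\,a\cdot(p-z)}{\sigma_a}.
$$

Under $\rho$, this variable is log-concave with mean zero and variance one. By Lemma 8 in Appendix A, it exceeds $1/16$ with positive probability. Applying this to the unit vectors shows that

$$
|a\cdot d|\le\sigma_a/16\ \text{ for all }a\in\mathcal A\quad\Longrightarrow\quad z+d\in\Omega. \tag{6}
$$

The two types of scheme differ in a parameter $H$. Set

$$
k=\lceil8\ln(4n)\rceil,\qquad
H=\begin{cases}\sqrt{2\ln(4nk)}&\text{for link prices},\\ 2&\text{for route prices},\end{cases}\qquad
\kappa=\frac1{32H},\qquad \eta=\frac{\kappa}{3200}.
$$

In both cases $H\ge2$. We first choose price perturbations that test all routes at their own scales. For $u\in\mathbb R^m$, let $\mathcal A_u=\{a\in\mathcal A:|a\cdot u|\le\sigma_a/16\}$.

**Lemma 2 (Probes).** *There is a list $\mathcal U$ of $J=2k$ vectors such that, for every $a\in\mathcal A$ and $s\in\{-1,1\}$, at least $J/8$ entries $u$ satisfy*

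$$
\kappa\sigma_a\le s\,a\cdot u\le\sigma_a/16.
$$

*For link prices, we can also require that $\mathcal A_u=\mathcal A$ for all $u\in\mathcal U$.*

*Proof:* Draw independent centered Gaussian vectors $\gamma_1,\dots,\gamma_k$ with the covariance of $\rho$. Each $Z_{a,j}=a\cdot\gamma_j/\sigma_a$ is standard normal, so $|Z_{a,j}|\in[1/2,2]$ with probability greater than $1/2$.

For a fixed $a$, Hoeffding's inequality shows that fewer than $k/4$ indices have this property with probability at most $e^{-k/8}\le1/(4n)$. Also, some $|Z_{a,j}|$ exceeds $\sqrt{2\ln(4nk)}$ with probability at most $1/2$. With probability at least $1/4$, none of these events occurs for any $a$. Fix such an outcome and take the vectors $\pm\gamma_j/(16H)$. ∎

All parties select $\mathcal U$ from $\rho$ by a fixed rule, so no shared randomness is needed. For $u\in\mathcal U$, define the *sensitivities*

$$
w_{a,u}=\begin{cases}(a\cdot u)\big(X_a(a\cdot z)-X_a(a\cdot(z+u))\big)&a\in\mathcal A_u,\\0&\text{otherwise},\end{cases}
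\qquad W=\frac1J\sum_{u\in\mathcal U}\sum_{a\in\mathcal A}w_{a,u}.
$$

These are nonnegative because demands are nonincreasing. The supplier does not observe them individually, but it can sample from them.

**Lemma 3 (Sampling a Route).** *Suppose the supplier has measured $\nabla D(z)$, and fix $u\in\mathcal U$. It can measure $\sum_aw_{a,u}$ in one iteration. If this sum is positive, then in $\mathcal O(\log(2n))$ further iterations it can draw a route $a$ with probability proportional to $w_{a,u}$ and make it known to all users. With link prices, at most one link price is negative in any iteration.*

*Proof:* Call $\sum_{a\in S}w_{a,u}$ the *weight* of $S\subseteq\mathcal A$.

*Route prices.* Post $a\cdot(z+u)$ on the routes in $S\cap\mathcal A_u$, and $a\cdot z$ on the others. These prices are nonnegative by Lemma 8. Subtract $\nabla D(z)$ from the measurement and take the inner product with $u$. The result is the weight of $S$. Now repeatedly split the candidate routes into two halves, measure one half, and announce a half chosen with probability proportional to its weight.

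*Link prices.* Here $\mathcal A_u=\mathcal A$, so $z+u\in\Omega$ by (6). The total weight is $u\cdot(\nabla D(z+u)-\nabla D(z))$.

Let $v$ be an integer vector. If $a\cdot v\neq0$, then the prices of route $a$ under $z+mPv$ and under $z+u+mPv$ are both at least $P$ or both at most $0$. Its demand is then the same under both. Therefore

$$
u\cdot\big(\nabla D(z+u+mPv)-\nabla D(z+mPv)\big)=\sum_{a:\,a\cdot v=0}w_{a,u}. \tag{7}
$$

For a binary word $\omega$ of length $r\le m$, let the *cell* $C_\omega$ be the set of routes whose first $r$ entries are $\omega$. Define $v$ as follows. Put $v_j=0$ for $j>r$, and $v_j=r$ where $\omega_j=0$. If $\omega$ has $o\ge1$ ones, put $v_j=1-o$ at the first of them and $v_j=1$ at the others.

If $a$ has a one where $\omega$ has a zero, then $a\cdot v>0$. Otherwise, $a\cdot v=0$ exactly when $a$ contains all or none of the ones of $\omega$. Hence

$$
\{a:a\cdot v=0\}=C_\omega\cup C_{0^r},
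$$

where $0^r$ is the zero word. Applying (7) to $\omega$ and to $0^r$ gives the weight of any cell in four iterations. Each $v$ has at most one negative entry.

Any two cells are nested or disjoint. We maintain a candidate set $Q=C\setminus\bigcup_jC_j$, where the $C_j$ are disjoint cells inside the cell $C$ and all their weights are known. Initially $Q=\mathcal A$.

While $|Q|\ge2$, extend the word of $C$ one bit at a time, always keeping the larger part of $Q$. Stop at the first cell $C'$ with $|C'\cap Q|\le2|Q|/3$. Then $|C'\cap Q|>|Q|/3$. This choice is public and costs no bits.

Since $C'$ meets $Q$, each $C_j$ is inside $C'$ or disjoint from it. Measuring $C'$ therefore determines the weight of $C'\cap Q$. The supplier chooses $C'\cap Q$ or $Q\setminus C'$ with probability proportional to its weight, and announces the choice with one bit. Both sets have the maintained form and at most $2|Q|/3$ elements. After $\mathcal O(\log(2n))$ steps one route remains, and it has the required distribution. ∎

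The supplier also represents the gradient $g=\nabla D(z)$ in terms of routes. By linear programming duality,

$$
G:=\min\Big\{\sum_a|\lambda_a|\sigma_a:\ \sum_a\lambda_aa=g\Big\}
=\max\big\{g\cdot d:\ |a\cdot d|\le\sigma_a\text{ for all }a\in\mathcal A\big\}. \tag{8}
$$

Let $\lambda$ attain the minimum. Finally, define $\operatorname{gap}(z)=\max_{p\in\Omega}g\cdot(z-p)$. The supplier can compute this quantity, and by convexity it is at least $D(z)-D^\star$.

> **ONEROUTE-DD: one stage**
>
> **Step 1.** The price vector $z$ is posted. The supplier measures $g$ and announces whether $\operatorname{gap}(z)\le\delta$. If so, the scheme stops with $\hat p=z$.
>
> **Step 2.** The supplier measures $\sum_aw_{a,u}$ for each $u\in\mathcal U$ and computes $W$.
>
> **Step 3.** It draws a route $a$ with probability $|\lambda_a|\sigma_a/G$. It broadcasts $a$, the sign $s$ of $\lambda_a$, and whether $W\le\kappa G/16$.
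>
> **Step 4.** If $W\le\kappa G/16$, set $h=\xi_{a,s}$. Otherwise, the supplier draws and broadcasts $u\in\mathcal U$ with probability $\sum_aw_{a,u}/(JW)$. It then draws $a'$ as in Lemma 3. With $s'$ the sign of $a'\cdot u$, set
> $$h=\xi_{a,s}+\kappa\,(\xi_{a',s'}-1/16)_+ .$$
>
> **Step 5.** All parties replace $\rho$ by the density proportional to $\rho\,e^{-\eta h}$.

If the scheme passes Step 1, then $g\ne0$, so $G>0$. The function $h$ is convex, so the new density is log-concave. A stage takes $\mathcal O(\log(2n))$ iterations.

### D. General Upper Bounds

The next lemma bounds the nonlinear part of $D$ from both sides in terms of the same sensitivities.

**Lemma 4.** *(a) If $|a\cdot d|\le\kappa\sigma_a$ for all $a\in\mathcal A$, then $B(d)\le8W$.*

*(b) Suppose $W>0$. Draw $(a',u)$ with probability $w_{a',u}/(JW)$, and let $s'$ be the sign of $a'\cdot u$. Then, for every $q\in\mathbb R^m$,*

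$$
\mathbb E\,(\xi_{a',s'}(q)-1/16)_+\le\frac{B(q-z)}{16W}.
$$

*Proof:* Let $a\in\mathcal A_u$ and $t_0=a\cdot u\ne0$. Then $w_{a,u}=t_0B_a'(t_0)$.

(a) By convexity and $B_a(0)=B_a'(0)=0$, we have $B_a(t)\le B_a(t_0)\le w_{a,u}$ for all $t$ between $0$ and $t_0$. By Lemma 2, this applies to $t=a\cdot d$ for at least $J/8$ probes. Hence $B_a(a\cdot d)\le(8/J)\sum_uw_{a,u}$. Sum over $a$.

(b) The tangent at $t_0$ and the inequality $B_a\ge0$ give $B_a(t)\ge w_{a,u}(t/t_0-1)_+$. Let $s$ be the sign of $t_0$. Since $|t_0|\le\sigma_a/16$,

$$
B_a(t)\ge16\,w_{a,u}\Big(\frac{st}{\sigma_a}-\frac1{16}\Big)_+\qquad\text{for all }t\in\mathbb R.
$$

This is also true when $w_{a,u}=0$. Set $t=a\cdot(q-z)$, sum over $a$ and $u$, and divide by $16JW$. ∎

We now show that, on average, $h$ penalizes a typical point of $\rho$ more than it penalizes a good price vector. We write $\mathbb E$ for expectation over the coins of the current stage, and $\rho(h)=\int h\rho$.

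**Lemma 5 (One-Route Separation).** *Suppose the scheme passes Step 1, and $q\in\Omega$ satisfies $D(q)-D^\star\le\frac12(D(z)-D^\star)$. Then*

$$
\mathbb E\big[h(q)-\rho(h)\big]\le-\kappa/16 .
$$

*Proof:* The draw in Step 3 satisfies

$$
\mathbb E\,\xi_{a,s}(q)=\frac{g\cdot(q-z)}{G},\qquad\rho(\xi_{a,s})=0. \tag{9}
$$

*Case 1: $W\le\kappa G/16$.* By (8), there is a vector $d$ with $g\cdot d=-\kappa G$ and $|a\cdot d|\le\kappa\sigma_a$ for all $a$. By (6), $z+d\in\Omega$. Equation (4) and Lemma 4(a) give

$$
D^\star\le D(z+d)\le D(z)-\kappa G+8W\le D(z)-\kappa G/2 .
$$

Consequently,

$$
g\cdot(q-z)\le D(q)-D(z)\le-\tfrac12\big(D(z)-D^\star\big)\le-\kappa G/4 .
$$

By (9), $\mathbb E[h(q)-\rho(h)]\le-\kappa/4$.

*Case 2: $W>\kappa G/16$.* Equation (9), Lemma 4(b), and (4) give

$$
\mathbb E\,h(q)\le\frac{g\cdot(q-z)}{G}+\frac{\kappa B(q-z)}{16W}
\le\frac{g\cdot(q-z)+B(q-z)}{G}=\frac{D(q)-D(z)}{G}\le0 .
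$$

For every outcome of the draws, Lemma 8(a) gives $\rho(h)\ge\kappa/16$. ∎

**Lemma 6 (Upper Bound).** *ONEROUTE-DD is $\epsilon$-correct, and its expected number of stages is at most $1+4(10240H)^2m\ln(2m\Lambda)$. Hence (5a) and (5b) hold.*

*Proof:* When the scheme stops, $D(z)-D^\star\le\delta$, so (3) gives the required accuracy. We bound the number of stages in three steps.

**Step 1: A target cube.** Suppose $\operatorname{gap}(z)>\delta$, and let $p\in\Omega$ attain the gap. Put $t=\delta/(LmP^2)=1/(2m^2\Lambda^2)\le1$. By (2),

$$
D^\star\le D(z+t(p-z))\le D(z)-t\delta+\tfrac12Lt^2mP^2=D(z)-t\delta/2 .
$$

Let $\theta=t\delta/(4LP^2)=1/(16m^3\Lambda^4)$, and let $\mathcal T=(1-\theta)p^\star+\theta\Omega\subseteq\Omega$. For $q\in\mathcal T$, (2) gives

$$
D(q)-D^\star\le\frac{NP}{\mu}\,m\theta P=\theta LP^2=t\delta/4 .
$$

Thus every $q\in\mathcal T$ satisfies the hypothesis of Lemma 5 in every stage that does not stop.

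**Step 2: The potential decreases.** Let $\upsilon$ be the uniform density on $\mathcal T$, and define

$$
V=\int_{\mathcal T}\upsilon\ln(\upsilon/\rho).
$$

This is a relative entropy, so $V\ge0$. Initially $V=m\ln(1/\theta)\le4m\ln(2m\Lambda)$.

An update changes $V$ by $\eta\,\upsilon(h)+\ln\rho(e^{-\eta h})$. By Lemma 8(b), this change is at most $\eta(\upsilon(h)-\rho(h))+100\eta^2$. Average Lemma 5 over $q\in\mathcal T$. Conditionally on the past, the expected change is at most

$$
-\frac{\eta\kappa}{16}+100\eta^2=-\frac{\kappa^2}{102400}=-\frac1{(10240H)^2}.
$$

**Step 3: Counting bits.** Let $M$ be the total number of updates, and let $V_j$ be the potential after $\min\{j,M\}$ of them. Each $V_j$ takes finitely many values, so it is integrable. Summing the conditional bounds gives

$$
0\le\mathbb E V_j\le V_0-\frac{\mathbb E\min\{j,M\}}{(10240H)^2}.
$$

Letting $j\to\infty$ shows that $\mathbb EM\le4(10240H)^2m\ln(2m\Lambda)$. There are $M+1$ stages, each of $\mathcal O(\log(2n))$ bits. Finally, $H^2=\mathcal O(\log(2n))$ for link prices and $H^2=4$ for route prices. ∎

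The analysis with route prices does not need binary routes. It therefore also covers real constraint coefficients, such as those of linearized power flow.

**Proposition 1.** *Let $\mathcal A$ be a public set of $n$ nonzero vectors in $\mathbb R^m$ that contains the unit vectors. Let $D(p)=c\cdot p+\sum_a\phi_a(a\cdot p)$, with each $\phi_a$ convex and differentiable, and put $X_a=-\phi_a'$. Suppose that, on $\Omega$, $\nabla D$ is $L$-Lipschitz and $\|\nabla D\|_\infty\le\Gamma$. Allow each $a$ its own price in $\{a\cdot p:p\in\Omega\}$. Then, for any $\delta>0$, ONEROUTE-DD with $H=2$ finds $\hat p$ with $D(\hat p)\le\min_\Omega D+\delta$. Its expected number of bits is*

$$
\mathcal O\Big(m\log(2n)\log\big(2+m(LP^2+\Gamma P)/\delta\big)\Big).
$$

*Proof:* Lemmas 2, 4, and 5 and the route-price part of Lemma 3 hold with the same proofs. The posted prices lie in the stated ranges by Lemma 8(a). In Step 1 of the proof of Lemma 6, take $t=\min\{1,\delta/(LmP^2)\}$ and $\theta=\min\{1,t\delta/(4m\Gamma P)\}$. The other steps are unchanged. ∎

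## IV. DETERMINISTIC SCHEMES WITH NONNEGATIVE LINK PRICES

We now require deterministic link-price schemes whose prices always lie in $\Omega$. Such a scheme can still *close* a link by setting its price to $P$. This sends every route through that link to its minimum demand.

**Definition 3.** *A family $\mathcal F$ of sets of links is identifying if the linear map*

$$
(Y_a)_{a\in\mathcal A}\longmapsto\Big(\sum_{a:\,a\cap F=\emptyset}Y_a\,a\Big)_{F\in\mathcal F}
$$

*is injective. Let $\tau(\mathcal A)$ be the smallest size of such a family.*

**Proposition 2.** *We always have $\tau(\mathcal A)\le n$. Suppose that every route $a$ has links $e,f$, possibly equal, such that each route containing both $e$ and $f$ contains all of $a$. Then $\tau(\mathcal A)\le m+1$. This condition holds if the routes are single links and unique shortest paths in an undirected network with positive link lengths.*

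*Proof:* See Appendix B-A. ∎

**Theorem 2.** *For every route list and every $\Lambda\ge1$, there is a deterministic $\epsilon$-correct link-price scheme with all prices in $\Omega$ that uses*

$$
\mathcal O\big((m+\tau(\mathcal A))\log^2(2m\Lambda)\big)
$$

*bits in the worst case. Under the condition in Proposition 2, this is $\mathcal O(m\log^2(2m\Lambda))$.*

*Proof:* See Appendix B-B. ∎

In this scheme the supplier recovers each route demand at geometrically spaced distances from the current price. These values define an upper model of $D$ whose minimizer nearly halves the dual error, however the problem is conditioned.

## V. CONCLUSIONS

Given a public route list and exact load measurements, the bisection rate for one resource extends to $m$ links. For polynomially many routes and $\Lambda\ge m$, each digit of accuracy costs $m$ expected bits up to polylogarithmic factors. The scheme never transmits a gradient. Each update names at most two routes and changes a shared density.

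The results concern communication only. We have not optimized the constants or analyzed the cost of computing the means and covariances. The iterates may exceed capacities, so the primal feasible problem of [1] is not addressed. Two questions remain. Are the factors $\log(2n)$ in Theorem 1 necessary? Can a bound nearly linear in $m$ be achieved for every polynomial-size route list with nonnegative link prices, or without randomness?

## APPENDIX A: IMPORTANT LEMMAS

**Lemma 7.** *Every problem in $\mathcal R_{\mathcal A,\mu,N,P}$ satisfies (2) and (3).*

*Proof:* These are standard facts; see also [1], [4]. Each $x_i(\cdot)$ is $1/\mu$-Lipschitz, so $\nabla D$ has Lipschitz constant at most $\sum_i\|a_i\|^2/\mu\le L$. Both $c_j$ and the load on link $j$ lie between $\sum_ia_{ij}x_i^-$ and $\sum_ia_{ij}x_i^+$. This interval has length at most $NP/\mu$, which proves (2).

If $p\ge0$ and $p_j\ge P$, all users of link $j$ consume their minimum, so $\partial_jD(p)\ge0$. Reducing coordinates to $P$ therefore does not increase $D$, and $p^\star$ minimizes $D$ over all $p\ge0$. Hence $\nabla D(p^\star)\ge0$ and $p^\star\cdot\nabla D(p^\star)=0$. Thus $x(p^\star)$ is feasible and has total utility $D^\star$. By weak duality, $D^\star=\sum_iU_i(x_i^\star)$.

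For $p\in\Omega$, the Lagrangian is $\mu$-strongly concave in $x$ and is maximized at $x(p)$. Its value at the feasible point $x^\star$ is at least $D^\star$. So $D(p)\ge D^\star+\frac\mu2\|x(p)-x^\star\|^2$. ∎

We use the following published facts [22, Section 5]. Linear images of log-concave distributions are log-concave. A real log-concave variable $\xi$ with mean zero and variance one has density at most $1$, and it satisfies $\Pr(|\xi|>t)\le e^{1-t}$ for $t\ge0$.

**Lemma 8.** *Let $\xi$ and $\xi'$ be two such variables, with arbitrary dependence.*

*(a) $\mathbb E(\xi-1/16)_+\ge1/16$.*

*(b) If $|h|\le|\xi|+|\xi'|$ and $0\le\eta\le1/4$, then $\ln\mathbb Ee^{-\eta h}\le-\eta\,\mathbb Eh+100\eta^2$.*

*Proof:* (a) The density bound gives $\Pr(|\xi|>t)\ge1-2t$, so $\mathbb E|\xi|\ge1/4$. Since $\xi$ has mean zero, $\mathbb E(\xi)_+\ge1/8$. Subtracting $1/16$ proves (a).

(b) The tail bound gives

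$$
\mathbb E\,\xi^2e^{|\xi|/2}\le e\int_0^\infty(2t+t^2/2)e^{-t/2}\,dt=16e,
$$

and the same holds for $\xi'$. The function $\psi(t)=t^2e^{t/4}$ is convex and increasing on $[0,\infty)$. Hence

$$
\mathbb E\psi(|h|)\le\tfrac12\,\mathbb E\big[\psi(2|\xi|)+\psi(2|\xi'|)\big]\le64e<200.
$$

Now use $e^{-y}\le1-y+\frac12y^2e^{|y|}$ with $y=\eta h$, followed by $\ln x\le x-1$. ∎

## APPENDIX B: PROOFS FOR SECTION IV

### A. Proof of Proposition 2

For the first bound, let $\mathcal F$ consist of the complements of the routes. The complement of $a$ yields $\sum_{b\subseteq a}Y_b\,b$. These vectors determine all $Y_a$ by induction on the number of links in $a$.

For the second bound, let $\mathcal F$ consist of the empty set and the $m$ singletons. Subtracting the vector for $\{f\}$ from the vector for $\emptyset$ gives $\sum_{b\ni f}Y_b\,b$. For the links $e,f$ associated with $a$, entry $e$ of this vector is $\sum_{b\supseteq a}Y_b$. These numbers determine all $Y_a$ by downward induction on the number of links.

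Finally, let $e$ and $f$ be the first and last links of a unique shortest path $a$. If $e=f$, there is nothing to prove. Otherwise, any route containing both is a shortest path through both endpoints of $a$. Its subpath between those endpoints is a shortest path, and so it equals $a$. ∎

### B. Proof of Theorem 2

Fix an identifying family $\mathcal F$ of size $\tau=\tau(\mathcal A)$, and put $K=\lceil\log(6m^2\Lambda^2)\rceil$. The scheme first measures $\nabla D(P\mathbf 1)$. It then runs $K$ phases, starting from $z=0$.

**Step 1: Recovering route demands.** For $p\in\Omega$ and $F\in\mathcal F$, let $p^F$ be $p$ with the coordinates in $F$ set to $P$. Then

$$
\nabla D(P\mathbf 1)-\nabla D(p^F)=\sum_{a:\,a\cap F=\emptyset}a\,\big(X_a(a\cdot p)-X_a(P)\big).
$$

Thus $\tau$ iterations determine $X_a(a\cdot p)-X_a(P)$ for all routes. They also determine $\nabla D(p)$.

**Step 2: An upper model.** In a phase with current price $z$, apply Step 1 at $z$ and at the points $[z+s\mathbf 1]_\Omega$ for $s=\pm P2^{-j}$, $j=0,\dots,K$. Here $[\cdot]_\Omega$ is the projection onto $\Omega$. The supplier learns $g=\nabla D(z)$ and the values of $B_a'$ at the offsets

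$$
t_a(s)=a\cdot\big([z+s\mathbf 1]_\Omega-z\big).
$$

The interval $[t_a(-P),t_a(P)]$ is the range of $a\cdot(p-z)$ over $\Omega$. Moreover,

$$
|t_a(2s)|\le2|t_a(s)|,\qquad |t_a(\pm P2^{-K})|\le\zeta:=mP2^{-K}.
$$

For $y\ne0$ in this interval, let $\hat y$ be the probed offset nearest to zero that has the sign of $y$ and satisfies $|\hat y|\ge|y|$. Then $|\hat y|\le2|y|+\zeta$. Define

$$
\hat B_a(t)=\int_0^tB_a'(\hat y)\,dy .
$$

Let $N_a$ be the number of users on route $a$. The function $B_a'$ is nondecreasing and $(N_a/\mu)$-Lipschitz, with $B_a'(0)=0$. Hence

$$
|B_a'(y)|\le|B_a'(\hat y)|\le|B_a'(2y)|+N_a\zeta/\mu .
$$

Integrating gives

$$
B_a(t)\le\hat B_a(t),\qquad \hat B_a(t/2)\le\frac12B_a(t)+\frac{N_a\zeta|t|}{2\mu}. \tag{10}
$$

**Step 3: Halving the error.** The supplier finds a minimizer $\tilde z\in\Omega$ of the model

$$
g\cdot(p-z)+\sum_a\hat B_a(a\cdot(p-z)).
$$

By (4) and (10), the model is at least $D(p)-D(z)$. Evaluate it at $(z+p^\star)/2$ and use $|a\cdot(p^\star-z)|\le mP$. This gives

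$$
D(\tilde z)-D(z)\le\tfrac12\big(D^\star-D(z)\big)+\tfrac12mLP^22^{-K}.
$$

The supplier rounds each coordinate of $\tilde z$ to the nearest multiple of $P2^{-K}$. It broadcasts the result $z'\in\Omega$ with $m(K+1)$ bits, and $z'$ is the price for the next phase. By (2), rounding changes $D$ by at most $\frac12LP^22^{-K}$. Therefore

$$
D(z')-D^\star\le\tfrac12\big(D(z)-D^\star\big)+mLP^22^{-K}.
$$

**Step 4: Counting bits.** By (2), the initial error is at most $LP^2$. After $K$ phases, the error is at most

$$
(1+2m)LP^22^{-K}\le\frac{LP^2}{2m\Lambda^2}=\delta .
$$

By (3), the scheme is $\epsilon$-correct. It uses at most $1+K\big((2K+3)\tau+m(K+1)\big)$ iterations of one bit each, and all its prices lie in $\Omega$. ∎
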